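# On band reselection in multiclass spatial birth-and-death wireless networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Popineau and Baccelli computed the critical arrival rate $\lambda_c$ of a symmetric multiclass wireless network on a torus, in which each user keeps a uniformly drawn set of frequency bands. We ask whether users can beat this rate by measuring interference and changing bands. Each user reselects its bands at a rate $\omega>0$, with a Gibbs sampler at temperature $N/\beta$, where $N$ is the current number of users. We keep the linear rate function and the exponential file sizes of the original model, and assume that the path loss is continuous and positive.

We find an explicit threshold $\beta_c\in(0,\infty]$, which does not depend on $\omega$. The network is always stable below $\lambda_c$. If $\beta<\beta_c$, it is transient just above $\lambda_c$. If $\beta>\beta_c$, it remains stable up to a strictly larger rate, whose value we do not determine. For links of positive length, $\beta_c$ is finite for every non-constant path loss. For links of length zero, it is finite exactly when the path loss is not positive definite on the torus. When $\beta_c=\infty$ and the noise exceeds the largest signal power, no reselection rule at all can beat $\lambda_c$.

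## 1 Introduction

In a spatial birth-and-death (SBD) wireless network, links arrive at random places and leave after sending a file, at a speed set by the interference from the other links. The stability region of the single-band model was found by Sankararaman and Baccelli [2], and a lattice version was studied in [3]. Motivated by 5G bandwidth parts, Popineau and Baccelli [1] let each user occupy a subset of $K$ bands. They obtained a closed form $\lambda_c$ for the critical arrival rate of the symmetric system. Popineau and Shneer [4] then characterized the critical rate of the discretized network without symmetry.

In [1] and [4], bands are chosen blindly and are never changed. This raises a question that has no counterpart with a single band: *is $\lambda_c$ a limit of the spectrum, or only of blind selection?* The answer is not obvious. Near $\lambda_c$, blind selection already spreads a very large population evenly over the bands. At a given place all bands then look alike, and a listening user seems to have nothing to gain.

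We study the question for the Gibbs sampler, proposed for channel selection by Kauffmann, Baccelli, Chaintreau, Mhatre, Papagiannaki and Diot [5]. Its convergence is proved there for a fixed set of transmitters, which is also the setting of the greedy algorithm of [6]. Here the population evolves, and its departure rates depend on the choices made by the sampler. Since interference grows with the population $N$, we take a temperature $N/\beta$. The parameter $\beta$ then measures the sensitivity of users to relative differences between bands.

The main result, Theorem 4.1, is a phase transition in $\beta$ for the symmetric system with a continuous positive path loss. Below an explicit value $\beta_c$, listening does not move the onset of instability. Above it, listening strictly increases the load that the network can carry, however slowly users reselect. To our knowledge, the stability of this model had not been studied under state-dependent band selection.

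The tools of [1] and [4] do not apply. The monotone coupling is lost, because an extra user changes the choices of the others. Moreover, the averaged dynamics preserve the balance between bands for every $\beta$, and along balanced trajectories the network behaves as the blind one. Any gain must therefore come from random fluctuations, as in the stable networks with unstable fluid models of [7, 8]. Stability proofs for other randomized access rules either postulate a separation of time scales [9] or enforce it through slowly varying weights [10]. We use neither this separation nor any mixing estimate.

Our proof works in the stationary regime of a truncated network. It first uses a cubic Lyapunov function of the type introduced for interference networks by Shneer and Stolyar [11]. An entropy balance then shows that the band assignment is locally stationary, in the sense of Liu, Mohanty, Raghavendra, Rajaraman and Wu [12]. These authors used this notion to show that Glauber dynamics detects a strong enough planted signal. To reach the exact threshold, we combine it with a leave-one-out variance computation, in the spirit of Chatterjee [13].

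### Organization of the paper

Section 2 defines the model, and Section 3 gathers its elementary properties. Section 4 states the results and derives them from four estimates, which are proved in Appendices A to D. Section 5 interprets the threshold and lists what remains open.

## 2 Mathematical framework

### 2.1 Network setup

Let $\mathcal D$ be a square torus, and let the link length $r\ge0$ be less than half its side. A dipole is a point $e=(x,\vartheta)$ of $\mathcal X=\mathcal D\times\mathbb S^1$, with receiver $x$ and transmitter $y=x+r\vartheta$. We equip $\mathcal X$ with its uniform probability measure.

Users arrive as a Poisson process of rate $\Lambda=\lambda|\mathcal D|$, with independent marks. A new user has a uniform dipole, and has *width* $j$ with probability $p_j$. It receives a uniform set of $j$ bands among $K$, and an exponential file of mean $L_j$. This is the symmetric system of [1]. We only consider widths with $p_j>0$, and assume that at least one of them is smaller than $K$.

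A configuration $\Phi$ consists of $N$ users with distinct dipoles $e_i$, band sets $C_i$ and widths $j_i=|C_i|$. We write $N_k$ for the number of users on band $k$.

### 2.2 Wireless interactions and service times

The path loss $\ell$ is continuous, non-increasing and positive, with $\ell(0)=1$. Let $\ell_{\min}>0$ be its minimum over the distances in $\mathcal D$. Set
$$a(e,e')=\ell(\|x-y'\|),\qquad g(e,e')=\tfrac12\big(a(e,e')+a(e',e)\big).$$
We write $a_{il}=a(e_i,e_l)$ and $g_{il}=g(e_i,e_l)$. In each variable, both kernels have mean $\bar a=\langle\ell_{\mathcal D}\rangle/|\mathcal D|$, where $\langle\ell_{\mathcal D}\rangle=\int_{\mathcal D}\ell(\|x\|)\,dx$.

With a noise power $\mathcal N_0>0$, the interference and the departure rate of user $i$ are
$$I_i=\sum_{l\ne i}|C_i\cap C_l|\,a_{il},\qquad d_i=\frac{1}{L_{j_i}}\,\frac{j_i\,\ell(r)}{\mathcal N_0+I_i}.$$
The critical rate found in [1] is
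$$\lambda_c=\frac{K\ell(r)}{\langle\ell_{\mathcal D}\rangle\,\mathfrak L},\qquad \mathfrak L=\sum_j jp_jL_j .$$
We put $\Lambda_c=\lambda_c|\mathcal D|=K\ell(r)/(\bar a\mathfrak L)$.

### 2.3 Band reselection

Fix $\beta>0$ and $\omega>0$. At rate $\omega$, user $i$ replaces $C_i$ by a set $C$ of the same size, drawn from the law
$$\pi_i(C)\ \propto\ \exp\Big(-\frac\beta N\sum_{l\ne i}|C\cap C_l|\,g_{il}\Big).\tag{1}$$
The sum averages the interference that the user would receive and the interference that it would cause on $C$. The generator of $\Phi_t$ is $\mathcal L=\mathcal B+\omega\mathcal H$, where $\mathcal B$ accounts for arrivals and departures, and $\mathcal H$ for reselections. The model of [1] is the case $\omega=0$.

### 2.4 Notation

We encode $C_i$ by the vector $s_i=\mathbf 1_{C_i}-(j_i/K)\mathbf 1\in\mathbb R^K$, so that $|C_i\cap C_l|=j_ij_l/K+s_i\cdot s_l$. Define
$$u_i=\frac1N\sum_{l\ne i}g_{il}s_l,\qquad \rho_i=\frac1N\sum_{l\ne i}a_{il}s_l,\qquad \bar I_i=\frac{j_i}K\sum_{l\ne i}j_la_{il},\qquad Q=\sum_{i\ne l}g_{il}\,s_i\cdot s_l .$$
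Then
$$I_i=\bar I_i+Ns_i\cdot\rho_i,\qquad \sum_iI_i=\sum_i\bar I_i+Q,\qquad Q=N\sum_is_i\cdot u_i.\tag{2}$$
The imbalance between bands is measured by
$$h_i=|u_i|\,\mathbf 1\{j_i<K\},\qquad h=\Big(\frac1N\sum_ih_i^2\Big)^{1/2}.$$
The vectors $s_i,u_i,\rho_i$ are uniformly bounded and orthogonal to $\mathbf 1$. Quantities whose denominator vanishes on the empty configuration are set to zero there.

The symbols $\lesssim$ and $O(\cdot)$, and the positive constants $c,c_1,c_2$, may depend on the parameters of the model, including $\beta$ and $\omega$. Outside Appendix D, they are uniform over $\lambda\le2\lambda_c$.

## 3 Preliminary properties and definitions

### 3.1 Transition rates

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$, and put
$$v_j=\frac{j(K-j)}{K(K-1)}.$$
Let $m_i$ and $\Gamma_i$ be the mean and the covariance matrix of $s_i$ under $\pi_i$.

**Lemma 3.1.**

(a) *We have $d_i\gtrsim1/N$, and $d_i\lesssim1/N_k$ for every $k\in C_i$. Hence $1\lesssim\sum_id_i\lesssim1$ when $N\ge1$.*

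(b) *We have $\pi_i(s)\propto e^{-\beta s\cdot u_i}$, and every set of size $j_i$ has probability at least $c$. Moreover,*
$$m_i=-\beta v_{j_i}u_i+O(h_i^2),\qquad \Gamma_i=v_{j_i}P+O(h_i),\qquad m_i\cdot u_i\le-c\,h_i^2 .$$

*Proof.* Part (a) follows from $\ell_{\min}(N_k-1)\le I_i\le KN$ for $k\in C_i$.

For (b), the term $j_ij_l/K$ does not depend on $C$ in (1), which gives the form of $\pi_i$. If $j_i=K$, then $s_i=0$ and the claims are trivial. Otherwise, under the uniform law, $s_i$ is centred and its covariance is invariant under permutations of the bands. This covariance has trace $j_i(K-j_i)/K$, so it equals $v_{j_i}P$.

The mean is a smooth function of $u_i$, with Jacobian $-\beta\Gamma_i$. For bounded $u_i$ we have $\Gamma_i\succeq cP$, because all sets have probability bounded below. Taylor's formula gives the three estimates. ∎

### 3.2 The threshold

For $\xi$ in the dual lattice of $\mathcal D$, let $\hat\ell(\xi)=|\mathcal D|^{-1}\int_{\mathcal D}\ell(\|x\|)\cos(\xi\cdot x)\,dx$. With $J_0$ the Bessel function, define
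$$\gamma=\frac12\max_\xi\Big(|\hat\ell(\xi)|-\hat\ell(\xi)J_0(r|\xi|)\Big),\qquad q_j=\frac{p_jL_j}{\sum_{j'}p_{j'}L_{j'}},\qquad \bar v=\sum_jq_jv_j,$$
and
$$\boxed{\ \beta_c=\frac1{\gamma\,\bar v}\in(0,\infty].\ }$$

**Lemma 3.2.** *Let $G$ be the integral operator with kernel $g$ on $L^2(\mathcal X)$. Then $G\succeq-\gamma$. If $\gamma>0$, then $-\gamma$ is an eigenvalue with a real continuous eigenfunction. Finally, $\gamma=0$ if and only if either $\ell(\|\cdot\|)$ is constant on $\mathcal D$, or $r=0$ and $\hat\ell\ge0$.*

*Proof.* Put $w(\vartheta)=e^{ir\xi\cdot\vartheta}$, whose mean is $J_0(r|\xi|)$. The operator $G$ maps $e^{i\xi\cdot x}\psi(\vartheta)$ to
$$\tfrac12\hat\ell(\xi)\,e^{i\xi\cdot x}\Big(\int\bar w\psi+w(\vartheta)\int\psi\Big).$$
Its nonzero eigenvalues are therefore the nonzero numbers $\frac12\hat\ell(\xi)(J_0(r|\xi|)\pm1)$, with eigenfunctions $e^{i\xi\cdot x}(1\pm w)$. Since $g$ is real, we can take real or imaginary parts. The last claim holds because $|J_0(t)|<1$ for $t>0$. ∎

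### 3.3 Stability

**Definition.** The network is *stable* if its mean return time to the empty configuration is finite, and *unstable* otherwise. It is *transient* if $N_t\to\infty$ almost surely, from every initial configuration.

A stable network is regenerative and has a stationary law. Let $\nu_n$ be the stationary law of the network in which arrivals are blocked when $N=n$. It exists by Lemma 3.1(a).

**Lemma 3.3.** *If the network is unstable, then $\nu_n(N\le m)\to0$ as $n\to\infty$, for every $m$.*

*Proof.* Let $T$ and $T_n$ be the lengths of a cycle from the empty configuration back to itself, in the original and truncated networks. Couple the two networks until the first blocked arrival. Then $T_n\to T$ almost surely, also when $T=\infty$. By Fatou's lemma, $\nu_n(N=0)=1/(\Lambda\mathbb ET_n)\to0$.

Balancing the flows between two consecutive levels and using Lemma 3.1(a) gives $c\,\nu_n(N=m+1)\le\Lambda\,\nu_n(N=m)$. The result follows by induction on $m$. ∎

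## 4 Main results

**Theorem 4.1.** *Under the assumptions of Section 2, the following holds for every $\omega>0$.*

1. *For every $\beta>0$, the network is stable when $\lambda<\lambda_c$.*
2. *If $\beta<\beta_c$, there is $\lambda_1>\lambda_c$ such that the network is transient when $\lambda_c<\lambda<\lambda_1$. One can take $\lambda_1=\infty$ if $\gamma=0$, or if all the $L_j$ are equal.*
3. *If $\beta>\beta_c$, there is $\lambda_2>\lambda_c$ such that the network is stable for all $\lambda<\lambda_2$.*

By Lemma 3.2, $\beta_c$ is finite for every non-constant path loss as soon as $r>0$. When it is infinite and the noise dominates the signal, the failure is not specific to the Gibbs sampler.

**Proposition 4.2.** *Assume that $\gamma=0$, $\mathcal N_0\ge K$ and $\lambda>\lambda_c$. Under any rule that assigns $j_i$ bands to each user $i$ at each time, the amount of untransmitted data grows at least linearly, almost surely.*

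### 4.1 Discretization of the state

Given $\eta\in(0,1)$, partition $\mathcal X$ into $M$ cells of equal measure, such that $a$ varies by at most $\eta$ on each product of two cells. Let $g_{AA'}$ be the mean of $g$ on the product of cells $A\times A'$.

A *type* is a pair $\alpha=(A,j)$ made of a cell and a width. Let $X_\alpha$ be the number of users of type $\alpha$. Reselections do not change these numbers. We measure the distance of the population from its critical profile by
$$\Delta=\sum_{\alpha=(A,j)}\Big|\frac{X_\alpha}N-\frac{q_j}M\Big| .$$
Constants do not depend on the partition, except those in $O_M(\cdot)$.

### 4.2 Stability of the network

In this subsection and in Appendices A to C, we assume that the network is unstable at some rate $\lambda=(1+\epsilon)\lambda_c\le2\lambda_c$. Expectations are taken under $\nu_n$. The symbol $o(1)$ denotes a term that vanishes as $n\to\infty$, for fixed $\lambda$ and a fixed partition. By Lemma 3.3, $\mathbb P(N=0)$ and $\mathbb E[1/N]$ are $o(1)$.

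The first step shows that a network which is unstable near $\lambda_c$ must be nearly balanced.

**Lemma 4.3.** *We have $\epsilon\ge0$, and $\mathbb E[h+\Delta]\lesssim(\epsilon+\eta)^{1/3}+o(1)$.*

Let $\Xi$ be the collection of the dipoles and widths in $\Phi$. Let $\mu_i$ be the conditional law of $s_i$ given $\Xi$ and $(s_l)_{l\ne i}$. At Gibbs equilibrium we would have $\mu_i=\pi_i$. We measure the departure from this by the entropy production
$$\mathcal E=\mathbb E\sum_i\sum_s\big(\mu_i(s)-\pi_i(s)\big)\log\frac{\mu_i(s)}{\pi_i(s)}\ \ge0 .$$
Although $\mathcal E$ is a sum over all users, it is small when the network is balanced.

**Lemma 4.4.** *We have $\mathcal E\lesssim(\mathbb Eh)^{1/2}+o(1)$.*

The last step shows that balance and a small entropy production are incompatible above the threshold.

**Lemma 4.5.** *If $\gamma>0$, then $\beta/\beta_c-1\lesssim\mathcal E+\mathbb E[h+\Delta]+\eta+o(1)$.*

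These lemmas are proved in Appendices A, B and C.

*Proof of parts 1 and 3 of Theorem 4.1.* Part 1 is the assertion $\epsilon\ge0$ in Lemma 4.3. For part 3, combine the three lemmas, let $n\to\infty$, and then let $\eta\to0$. We obtain
$$\beta/\beta_c-1\ \lesssim\ \epsilon^{1/6},$$
with a constant that does not depend on $\epsilon\in[0,1]$. If $\beta>\beta_c$, every unstable rate is therefore larger than $\lambda_c$ by a fixed positive amount. ∎

### 4.3 Instability below the threshold

For $\lambda>\lambda_c$, let $\kappa\in(0,\infty)$ be the unique solution of
$$\Lambda\sum_jjp_jL_j\,\frac{\kappa}{L_j+\kappa}=\Lambda_c\mathfrak L .$$
Define
$$\chi_j=\frac{\Lambda p_jL_j}{L_j+\kappa},\qquad \theta_j=\frac{\chi_j}{\sum_{j'}\chi_{j'}},\qquad \bar v(\lambda)=\sum_j\theta_jv_j .$$
The number $\chi_j$ is the growth rate of the population of width $j$ along the balanced trajectory.

**Theorem 4.6.** *If $\lambda>\lambda_c$ and $\beta\gamma\,\bar v(\lambda)<1$, the network is transient.*

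The proof is in Appendix D. As $\lambda\downarrow\lambda_c$, we have $\kappa\to\infty$, so $\theta_j\to q_j$ and $\bar v(\lambda)\to\bar v$. If the $L_j$ are equal, then $\bar v(\lambda)=\bar v$ for all $\lambda$. If $\gamma=0$, the condition always holds. This proves part 2 of Theorem 4.1.

### 4.4 Arbitrary selection rules

Inequality (3) below is a case of the maximum diversity theorem of Leinster and Meckes [14] (see also [15]). We include a direct argument.

*Proof of Proposition 4.2.* By Lemma 3.2, $a$ is symmetric, $a(e,e)=\ell(r)=1$, and $a-\bar a$ is a positive semidefinite kernel. Fix a band $k$. For each user $i$ on this band, put $f_{k,i}=1/\sum_la_{il}$, where $l$ runs over the users of the band, including $i$. With all sums taken over this band,
$$\bar a\Big(\sum_if_{k,i}\Big)^2\le\sum_{i,l}a_{il}f_{k,i}f_{k,l}\le\sum_{i,l}a_{il}f_{k,i}^2=\sum_if_{k,i}.$$
Hence
$$\sum_{i:\,k\in C_i}f_{k,i}\le1/\bar a.\tag{3}$$
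Next, $\sum_{k\in C_i}1/f_{k,i}=j_i+I_i\le\mathcal N_0+I_i$. The Cauchy–Schwarz inequality and (3) give
$$\sum_i\frac{j_i^2}{\mathcal N_0+I_i}\le\sum_i\sum_{k\in C_i}f_{k,i}\le\frac K{\bar a}=\Lambda_c\mathfrak L .$$
The left-hand side is the speed at which the sum of the residual file sizes, weighted by the widths, decreases. By the law of large numbers, arrivals increase this sum at the long-run rate $\Lambda\mathfrak L>\Lambda_c\mathfrak L$. ∎

## 5 Discussion and extensions

### 5.1 Interpretation of the results

Suppose that one band is slightly over-represented along an eigenfunction of $G$ with eigenvalue $-\gamma$. The band then looks less interfered for precisely the dipoles among which it is over-represented, so it attracts more of them. To first order, reselection multiplies the perturbation by $\beta\gamma\bar v=\beta/\beta_c$. The threshold is thus the point at which frequency reuse starts to appear spontaneously.

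For $r=0$, this requires a negative Fourier coefficient of the path loss. For $r>0$, a positive coefficient is enough. The eigenfunction is then $e^{i\xi\cdot x}-e^{i\xi\cdot y}$: users sort themselves by position and orientation, so that the receivers on a band keep away from its transmitters.

In the numerical example of [1], we have $K=2$, $p_1=0.8$, $L_1=1$, $L_2=2$ and $\ell(x)=(1+x)^{-4}$. Then $\bar v=1/3$ and $\beta_c=3/\gamma$, which is finite for every $r>0$.

### 5.2 Possible extensions

Theorem 4.1 locates the onset of the gain, but does not give its size. The exponent $1/6$ in Section 4.2 is unlikely to be sharp. The case $\beta=\beta_c$ is also open. Since the dynamics are not monotone, we do not claim that the set of stable rates is always an interval.

The rule (1) uses one global quantity, the population $N$. It would be interesting to treat a fixed temperature, or users who listen only on arrival. Our entropy argument covers neither case.

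## Appendix

In Appendices A to C, $\mathcal L$ and $\mathcal B$ refer to the truncated network. Its rates are bounded, so $\mathbb E\,\mathcal LF=0$ for every measurable $F$ that is bounded on $\{N\le n\}$. By Lemma 3.1(a), the total rate of $\mathcal B$ is $O(1)$.

### A: Proof of Lemma 4.3

For $\alpha=(A,j)$, put
$$z_\alpha=\frac{MX_\alpha}{p_jL_j},\qquad w_\alpha=\frac{jp_jL_j}{M\mathfrak L}.$$
The weights $w_\alpha$ sum to one. Define
$$\bar z=\sum_\alpha w_\alpha z_\alpha,\qquad B=\sum_\alpha w_\alpha z_\alpha^2,\qquad V=B-\bar z^2,\qquad W=\Big(\sum_\alpha w_\alpha L_jz_\alpha^3\Big)^{1/3}.$$
Then $N\lesssim\sqrt B\lesssim W=O_M(N)$. Writing $z_i$ for the value of $z$ at the type of user $i$, we also have
$$\sum_ij_iz_i=\mathfrak LB,\qquad \sum_ij_iL_{j_i}z_i^2=\mathfrak LW^3 .$$

**The drift of $W$.** The function $W$ is increasing in each $X_\alpha$, with $\partial W/\partial X_\alpha=jL_jz_\alpha^2/(\mathfrak LW^2)$. Its second derivatives are $O_M(1/N)$. Blocking arrivals only lowers its drift, and reselections leave it unchanged. Stationarity therefore gives
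$$\mathbb E\frac D{W^2}\le\Lambda\,\mathbb E\frac B{W^2}+o(1),\qquad D=\frac1{\mathfrak L}\sum_id_ij_iL_{j_i}z_i^2=\frac{\ell(r)}{\mathfrak L}\sum_i\frac{(j_iz_i)^2}{\mathcal N_0+I_i}.\tag{4}$$

We bound $D$ from below in two ways. First, $d_i\gtrsim1/N$ gives $D\gtrsim W^3/N$, so
$$\mathbb E[W/N]\lesssim1+o(1).\tag{5}$$
Second, we use $x^2/y\ge2tx-t^2y$ with $t=K/(\bar a\mathfrak L)$. By (2),
$$D\ge2\Lambda_cB-\frac{\ell(r)t^2}{\mathfrak L}\Big(\mathcal N_0N+\sum_i\bar I_i+Q\Big).$$
We have $\sum_{\alpha'}w_{\alpha'}g_{AA'}=\bar a$ and $g_{AA'}\ge\ell_{\min}$. Writing $2z_\alpha z_{\alpha'}=z_\alpha^2+z_{\alpha'}^2-(z_\alpha-z_{\alpha'})^2$, we get
$$\sum_i\bar I_i\le\frac{\mathfrak L^2}K\sum_{\alpha,\alpha'}w_\alpha w_{\alpha'}(g_{AA'}+\eta)z_\alpha z_{\alpha'}\le\frac{\mathfrak L^2}K\big((\bar a+\eta)B-\ell_{\min}V\big).$$
Since $\ell(r)t^2\mathfrak L\bar a/K=\Lambda_c$, it follows that
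$$D\ge\Lambda_cB+c_1V-c_2Q-O(\eta B+N).\tag{6}$$

**The drift of $Q$.** By (2) and Lemma 3.1(b),
$$\mathcal HQ=2N\sum_i(m_i-s_i)\cdot u_i\le-2Q-cN^2h^2 .$$
An arrival or a departure changes $Q/W^2$ by $O_M(1/N)$. Stationarity of $Q/W^2$ thus gives
$$\mathbb E\frac Q{W^2}\le-c\,\mathbb E\frac{N^2h^2}{W^2}+o(1).\tag{7}$$

**Conclusion.** Put $\Theta^2=V/N^2+h^2$. From (4), (6) and (7),
$$c\,\mathbb E\frac{N^2\Theta^2}{W^2}\le\big(\epsilon\Lambda_c+O(\eta)\big)\,\mathbb E\frac B{W^2}+o(1).\tag{8}$$
For a fixed partition, $B/W^2$ is bounded away from zero on $\{N\ge1\}$. If $\epsilon<0$ and $\eta$ is small, the right-hand side of (8) is eventually negative, which is impossible. Hence $\epsilon\ge0$.

Since $B\lesssim W^2$, Hölder's inequality, (5) and (8) give
$$\mathbb E\,\Theta^{2/3}\le\Big(\mathbb E\frac{N^2\Theta^2}{W^2}\Big)^{1/3}\Big(\mathbb E\frac WN\Big)^{2/3}\lesssim(\epsilon+\eta)^{1/3}+o(1).$$
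Finally,
$$\sum_\alpha\Big|X_\alpha-\bar z\,\frac{p_jL_j}M\Big|\le\mathfrak L\sum_\alpha w_\alpha|z_\alpha-\bar z|\le\mathfrak L\sqrt V .$$
Normalizing both vectors gives $\Delta\le2\mathfrak L\sqrt V/N$. Thus $h+\Delta\lesssim\Theta$. As $h+\Delta$ is bounded, we also have $h+\Delta\lesssim\Theta^{2/3}$, which concludes the proof. ∎

### B: Proof of Lemma 4.4

**Step 1: two auxiliary bounds.** Let $b_l\in[0,1]$ depend only on $\Xi$, and let $Z=N^{-1}\sum_lb_ls_l$. Since $|m_l|\lesssim h_l$,
$$\mathcal H|Z|^2=2Z\cdot\Big(\frac1N\sum_lb_lm_l-Z\Big)+O(1/N)\le-|Z|^2+O(h^2+1/N).$$
Apply this to $\bar s=N^{-1}\sum_ls_l$ and to each $\rho_i$, and put $\rho^2=N^{-1}\sum_i|\rho_i|^2$. An arrival or a departure changes $|\bar s|^2+\rho^2$ by $O(1/N)$. By stationarity,
$$\mathbb E\big[|\bar s|^2+\rho^2\big]\lesssim\mathbb Eh^2+o(1).\tag{9}$$
Let $\mathcal R$ be the event $\{\min_kN_k<N/(2K)\}$. Since $N_k\ge N/K-N|\bar s|$, Markov's inequality gives
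$$\mathbb P(\mathcal R)\lesssim\mathbb Eh^2+o(1).\tag{10}$$

Next, let $Y_k=(N+1)/(N_k+1)$. Under $\mathcal H$, the number $N_k$ increases at rate at least $c(N-N_k)$, by Lemma 3.1(b). It decreases at rate at most $N_k$. Hence $\mathcal H\log Y_k\le-c(Y_k-1)+1$. An arrival or a departure changes $\log Y_k$ by at most $\log2$. By stationarity, $Y=\max_kY_k$ satisfies
$$\mathbb EY\lesssim1.\tag{11}$$

**Step 2: entropy balance.** Let $f(\Phi)$ be the density of the conditional law of $(s_i)$ given $\Xi$, with respect to the product of the uniform laws.

During one unit of time, with probability bounded below in terms of $n$, no user arrives or leaves and reselections produce any prescribed assignment. By stationarity, $f$ is bounded below. It is also at most $2^{Kn}$. We fix a version of $f$ that satisfies these bounds and is a probability density for every $\Xi$.

Put $F=\log f+\beta Q/(2N)$. As a function of $s_i$ alone, $F$ equals $\log(\mu_i(s_i)/\pi_i(s_i))$ plus a constant. Therefore $\mathbb E\,\mathcal HF=-\mathcal E$, and
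$$\omega\mathcal E=\mathbb E\,\mathcal BF.\tag{12}$$

**Step 3: the energy term.** We have $|s_i\cdot u_i|\lesssim h_i$, and so $|Q|\lesssim N^2h$ by (2). The vector $s$ of a new user is centred, so an arrival changes $Q/N$ by $O(h)$ on average. The departure of user $i$ changes it by $O(h+h_i)$. Outside $\mathcal R$, we have $d_i\lesssim1/N$. Thus
$$\mathcal B(Q/N)\lesssim h+\mathbf 1_{\mathcal R}.\tag{13}$$

**Step 4: the entropy term.** Let $\Phi^+$ be the configuration after an arrival. The new band set is uniform. Hence, given $\Xi$ and the new dipole and width, the ratio $f(\Phi^+)/f(\Phi)$ has mean one. By Jensen's inequality, the contribution of arrivals to $\mathbb E\,\mathcal B\log f$ is non-positive.

Let $\Phi^{-i}$ be the configuration without user $i$. Given $\Xi$, the ratio $f(\Phi^{-i})/f(\Phi)$ also has mean one. Define $\bar d_i$ like $d_i$, with $\bar I_i$ in place of $I_i$. It depends only on $\Xi$, and $1/N\lesssim\bar d_i\lesssim1/N$. The inequality $d\log x\le\bar dx-d+d\log(d/\bar d)$ gives
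$$\mathbb E\,\mathcal B\log f\le\mathbb E\sum_i\Big(\bar d_i-d_i+d_i\log\frac{d_i}{\bar d_i}\Big).\tag{14}$$

Outside $\mathcal R$, the ratio $\bar d_i/d_i$ stays in a compact subset of $(0,\infty)$, and equals $1+O(|\rho_i|)$ by (2). The $i$-th term of (14) is $d_i(x-1-\log x)$ at $x=\bar d_i/d_i$. The sum is therefore $O(\rho^2)$.

On $\mathcal R$, Lemma 3.1(a) gives $d_i/\bar d_i\lesssim Y$. The sum is then $O(1+\log Y)=O(\sqrt Y)$.

Combining (12), (13) and (14), and using the Cauchy–Schwarz inequality,
$$\mathcal E\lesssim\mathbb E[h+\rho^2]+\big(\mathbb P(\mathcal R)\,\mathbb EY\big)^{1/2}.$$
The lemma follows from (9), (10) and (11), since $h$ is bounded. ∎

### C: Proof of Lemma 4.5

Let $\phi$ be a real eigenfunction with $G\phi=-\gamma\phi$ and $\int\phi^2=1$. It is bounded, and it varies by at most $\eta/\gamma$ on each cell. Write $\phi_i=\phi(e_i)$, fix a unit vector $b\perp\mathbf 1$, and define
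$$S=\frac1{\sqrt N}\sum_i\phi_i\;b\cdot(s_i-m_i).$$
We expand $\mathbb ES^2$, which is finite because $N\le n$. Put $\delta_i=\sum_s|\mu_i(s)-\pi_i(s)|$. By Pinsker's inequality, $\mathbb E\sum_i\delta_i^2\le\mathcal E$.

**Step 1: removing one user.** For $l\ne i$, let $m_l^{(i)}$ be the value of $m_l$ when $u_l$ is replaced by $u_l-g_{il}s_i/N$. Let
$$S^{(i)}=\frac1{\sqrt N}\sum_{l\ne i}\phi_l\;b\cdot\big(s_l-m_l^{(i)}\big).$$
This quantity does not depend on $s_i$. By Taylor's formula, $m_l^{(i)}-m_l=\frac\beta Ng_{il}\Gamma_ls_i+O(N^{-2})$. Hence
$$\sqrt N\,\big(S-S^{(i)}\big)=\phi_i\,b\cdot(s_i-m_i)+\frac\beta N\sum_{l\ne i}g_{il}\phi_l\;b\cdot\Gamma_ls_i+O(1/N).\tag{15}$$
Write $S^2=T+T'$, where
$$T=\frac1{\sqrt N}\sum_i\phi_i\,b\cdot(s_i-m_i)\big(S-S^{(i)}\big),\qquad T'=\frac1{\sqrt N}\sum_i\phi_i\,b\cdot(s_i-m_i)\,S^{(i)} .$$

**Step 2: the term $T'$.** Given $\Xi$ and $(s_l)_{l\ne i}$, the mean of $s_i-m_i$ is $O(\delta_i)$. By (15), $|S^{(i)}|\le|S|+O(N^{-1/2})$. Therefore
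$$\mathbb ET'\lesssim\mathbb E\Big[\frac1{\sqrt N}\sum_i\delta_i\,|S^{(i)}|\Big]\lesssim\mathbb E\Big[\Big(\sum_i\delta_i^2\Big)^{1/2}\big(|S|+N^{-1/2}\big)\Big].$$
Young's inequality gives $\mathbb ET'\le\mathbb ES^2+O(\mathcal E)+o(1)$. Since $S^2=T+T'$, we obtain
$$\mathbb ET\ge-O(\mathcal E)-o(1).\tag{16}$$

**Step 3: the term $T$.** Insert (15) in $T$, then replace $m_i$ by $0$ and $\Gamma_l$ by $v_{j_l}P$. By Lemma 3.1(b),
$$T=\frac1N\sum_i(b\cdot s_i)^2\,\phi_i\Big(\phi_i+\frac\beta N\sum_{l\ne i}g_{il}v_{j_l}\phi_l\Big)+O(h+1/N).$$
The coefficient of $(b\cdot s_i)^2$ is bounded and depends only on $\Xi$. Given $\Xi$ and $(s_l)_{l\ne i}$, the mean of $(b\cdot s_i)^2$ is $v_{j_i}+O(h_i+\delta_i)$. Moreover, $\mathbb E[N^{-1}\sum_i\delta_i]\le\mathcal E+\mathbb E[1/N]$. Thus
$$\mathbb ET=\mathbb E\Big[\frac1N\sum_iv_{j_i}\phi_i^2+\frac\beta{N^2}\sum_{i\ne l}g_{il}\,v_{j_i}v_{j_l}\phi_i\phi_l\Big]+O(\mathbb Eh+\mathcal E)+o(1).$$
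Group the users by type. Up to an error $O(\Delta+\eta+1/N)$, the bracket equals
$$\bar v\int\phi^2+\beta\bar v^2\int\phi\,G\phi=\bar v\Big(1-\frac\beta{\beta_c}\Big).$$
Comparing with (16) proves the lemma. ∎

### D: Proof of Theorem 4.6

We show that, with positive probability, the network stays forever close to the balanced trajectory. Here $\lambda>\lambda_c$ is fixed, and constants may depend on it. Let $\varsigma=1-\beta\gamma\bar v(\lambda)>0$.

For $\alpha=(A,j)$, put $\chi_\alpha=\chi_j/M$. The definitions of Section 4.3 give
$$\frac{\Lambda p_j}M=\chi_\alpha\Big(1+\frac\kappa{L_j}\Big),\qquad \kappa\sum_jj\chi_j=\frac{K\ell(r)}{\bar a}.\tag{17}$$
Let $\sigma_\alpha$ be the average of $s_i$ over the users of type $\alpha$, and let
$$U=\sum_{\alpha:\,j<K}\frac{\theta_j}{Mv_j}\,|\sigma_\alpha|^2 .$$
We choose a small $\varepsilon\le1/2$, then a much smaller $\delta$, then a partition with $\eta=\delta^2$, and finally a large time $t_0$. The constants in $O(\cdot)$ do not depend on these choices.

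Start the process at time $t_0$ with $X_\alpha=\lceil\chi_\alpha t_0\rceil$. Within each type, spread the users as evenly as possible over the band sets. Then $U=O_M(t_0^{-2})$ initially. Let $\tau$ be the first time $t$ at which
$$U\ge\delta^2\quad\text{or}\quad\max_\alpha\Big|\frac{X_\alpha}{\chi_\alpha t}-1\Big|\ge\varepsilon .$$
We prove that $\mathbb P(\tau=\infty)\ge1/2$.

**Step 1: the drift of $U$.** Let $\psi$ be the $\mathbb R^K$-valued function on $\mathcal X$ that equals $\sum_j\theta_j\sigma_{(A,j)}$ on each cell $A$. By the Cauchy–Schwarz inequality, $\|\psi\|_2^2\le\bar v(\lambda)U$.

Before $\tau$, we have
$$\frac{X_\alpha}N=\frac{\theta_j}M\big(1+O(\varepsilon)\big),\qquad \sum_\alpha\frac{\theta_j}M|\sigma_\alpha|=O(\delta).$$
For $t_0$ large, it follows that $u_i$ and $\rho_i$ are $O(\delta)$. More precisely, if user $i$ is in cell $A$, then $u_i=(G\psi)_A+O(\varepsilon\delta)$, where $(G\psi)_A$ is the mean of $G\psi$ on $A$. By Lemma 3.1(b),
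$$m_i=-\beta v_{j_i}(G\psi)_A+O(\varepsilon\delta).$$
Under $\mathcal H$, the drift of $\sigma_\alpha$ is the average of $m_i-s_i$ over the users of type $\alpha$. Using Lemma 3.2, we obtain
$$\mathcal HU=-2U-2\beta\langle\psi,G\psi\rangle+O(\varepsilon\delta^2)+O_M(1/t)\le-2\varsigma U+O(\varepsilon\delta^2)+O_M(1/t).$$
Also $\mathcal BU=O_M(1/t)$. For $\varepsilon$ small and $t_0$ large, we therefore have, before $\tau$,
$$\mathcal LU\le-\omega\varsigma\delta^2/2\qquad\text{whenever }U\ge\delta^2/2.\tag{18}$$

**Step 2: the drift of $X_\alpha$.** Before $\tau$, equation (2) and the bound $\rho_i=O(\delta)$ give
$$(1-\varepsilon)(1-O(\delta))\le\frac{\mathcal N_0+I_i}{t\,j_i\,(\bar a/K)\sum_jj\chi_j}\le(1+\varepsilon)(1+O(\delta)).$$
By the second identity in (17),
$$\frac{1-O(\delta)}{1+\varepsilon}\le\frac{L_{j_i}\,t\,d_i}\kappa\le\frac{1+O(\delta)}{1-\varepsilon}.$$
If $X_\alpha\ge(1+\varepsilon-\delta)\chi_\alpha t$, the first identity in (17) now shows that $\mathcal LX_\alpha\le(1+O(\delta))\chi_\alpha$. The opposite case is symmetric. For $\delta$ small compared with $\varepsilon$, we obtain
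$$\begin{aligned}X_\alpha\ge(1+\varepsilon-\delta)\chi_\alpha t\ &\Longrightarrow\ \mathcal LX_\alpha\le(1+\varepsilon-\delta)\chi_\alpha,\\ X_\alpha\le(1-\varepsilon+\delta)\chi_\alpha t\ &\Longrightarrow\ \mathcal LX_\alpha\ge(1-\varepsilon+\delta)\chi_\alpha.\end{aligned}\tag{19}$$

**Step 3: fluctuations.** Let $\mathcal M_U$ and $\mathcal M_\alpha$ be the martingale parts of $U$ and $X_\alpha$, started from zero at $t_0$ and stopped at $\tau$. Fix $\zeta>0$.

The martingale $\mathcal M_U$ has jumps of size $O_M(1/t)$, at rate $O(t)$. By Bernstein's inequality for martingales, the probability that it oscillates by more than $\zeta$ on $[t,t+1]$ is exponentially small in $t$.

The martingale $\mathcal M_\alpha$ has unit jumps at a bounded rate. Doob's inequality on the intervals $[t_0,2^mt_0]$ shows that $\sup_{t\ge t_0}|\mathcal M_\alpha(t)|/t\to0$ in probability as $t_0\to\infty$.

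Hence, for $t_0$ large, with probability at least $1/2$ we have
$$|\mathcal M_U(t)-\mathcal M_U(t')|\le\zeta(t-t'+2),\qquad|\mathcal M_\alpha(t)|\le\zeta t,\tag{20}$$
for all $t_0\le t'\le t$ and all $\alpha$.

Suppose that (20) holds and that $\tau<\infty$. If $U(\tau)\ge\delta^2$, let $t'$ be the last time at which $U$ crossed $\delta^2/2$ upwards. By (18),
$$\delta^2/2-O_M(1/t_0)\le-(\omega\varsigma\delta^2/2)(\tau-t')+\zeta(\tau-t'+2).$$
This is impossible when $\zeta$ is small and $t_0$ is large.

Similarly, apply (19) from the last time at which $X_\alpha$ crossed one of the two lines $(1\pm(\varepsilon-\delta))\chi_\alpha t$. This gives
$$|X_\alpha(\tau)-\chi_\alpha\tau|\le(\varepsilon-\delta)\chi_\alpha\tau+1+2\zeta\tau<\varepsilon\chi_\alpha\tau,$$
provided that $\zeta<\delta\min_\alpha\chi_\alpha/4$ and $t_0$ is large. Neither condition in the definition of $\tau$ can then hold, a contradiction. Thus $\tau=\infty$ on the event (20).

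**Step 4: conclusion.** The set of initial configurations used above is reached from the empty one with positive probability, through arrivals alone. Each visit to the empty configuration therefore has a fixed positive probability of being the last, so the number of visits is almost surely finite.

By Lemma 3.1(a), from any configuration with $N\le m$, the network empties within one unit of time with a probability bounded below in terms of $m$. The set $\{N\le m\}$ is therefore eventually left forever, for every $m$. Hence $N_t\to\infty$ almost surely. ∎
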